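# SPHERE PACKING AND THE LIMITS OF MEAN CONSISTENCY IN FIXED DESIGN REGRESSION WITH m-END ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract.* Inequalities for $m$-extended negatively dependent ($m$-END) variables are usually proved by splitting the indices into $m$-separated classes. We determine what this method loses for errors indexed by $\mathbb Z^q$ with Euclidean separation. For bounded variables and small values of the parameter, the optimal variance factor in the exponential inequality is the value $D$ of a discrete Cohn–Elkies linear program. Splitting gives the reciprocal packing density $\chi\geqslant D$. We then consider regression on a regular grid, with Hölder exponent at most one and uniform loss on an interior cube. Under a moment bound of order $p>2$ that admits Gaussian errors, the exact asymptotic minimax risk is the Gaussian one with the variance multiplied by $D$. Under a variance bound alone, the factor lies between $\max(D,\chi/2)$ and $\chi$. As $m\to\infty$, $\chi/D$ tends to the ratio of the Cohn–Elkies bound to the sphere packing density of $\mathbb R^q$.

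*Mathematics subject classification:* 62G08, 62C20, 60E15, 52C17.

*Keywords and phrases:* $m$-END random fields, fixed design regression, minimax lower bound, Rosenthal inequality, sphere packing.

## 1. Introduction

We begin with the two dependence conditions used throughout.

DEFINITION 1.1. A finite family $\{X_i,i\in I\}$ is *extended negatively dependent* (END) with constant $M\geqslant1$ if, for all real $x_i$,
$$P(X_i>x_i,\ i\in I)\leqslant M\prod_{i\in I}P(X_i>x_i),\qquad P(X_i\leqslant x_i,\ i\in I)\leqslant M\prod_{i\in I}P(X_i\leqslant x_i).$$

DEFINITION 1.2. Let $m,q\geqslant1$ be integers. A subset of $\mathbb Z^q$ is *$m$-separated* if its distinct points are at Euclidean distance at least $m$. A family indexed by a subset of $\mathbb Z^q$ is *$m$-END with constant $M$* if all its finite $m$-separated subfamilies are END with this same constant.

The first notion is due to Liu (2009). The second was introduced for sequences, that is, for $q=1$, by Wang et al. (2016). Shen (2011) proved a Rosenthal inequality for END variables. Xu et al. (2018) carried it over to $m$-END sequences by splitting the indices into residue classes modulo $m$. The most efficient form of splitting is the fractional covering method of Janson (2004), developed further by Pelekis et al. (2015). On $\mathbb Z^q$ it multiplies the variance by
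$$\chi=\chi_q(m)=\lim_{\ell\to\infty}\ell^q/\alpha_\ell,$$
where $\alpha_\ell$ is the largest size of an $m$-separated subset of $\{1,\dots,\ell\}^q$. The limit exists because $\alpha_{\ell'}\leqslant\lceil\ell'/\ell\rceil^q\alpha_\ell$.

Now let $n=N^q$, and consider the model
$$Y_i=g(x_{ni})+\varepsilon_i,\qquad x_{ni}=i/N,\qquad i\in\{1,\dots,N\}^q.\tag{1.1}$$
For $m$-END sequences of errors and general designs in $\mathbb R^q$, Xu et al. (2018) established the mean consistency of weighted estimators $\sum_iW_{ni}(x)Y_i$. They treated both bounded variances and bounded moments of higher order. For independent Gaussian errors, Korostelev (1993) found the exact minimax risk in the uniform norm, and Bertin (2004) treated multivariate white noise.

We ask how accurate any estimator can be when the errors are $m$-END in the geometry of the design. The answer involves a second constant. Call $c:\mathbb Z^q\to\mathbb R$ *admissible* if it is even, finitely supported and positive definite, with $c(0)=1$ and $c(j)\leqslant0$ for $\|j\|\geqslant m$. Put
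$$D=D_q(m)=\sup\Big\{\sum_jc(j):\ c\text{ admissible}\Big\}.$$
This is a linear program of the type of Delsarte (1972), and a lattice version of the sphere packing bound of Cohn and Elkies (2003). See Schrijver (1979) for the relation of such programs to the Lovász number.

Gaussian fields show at once that no variance factor below $D$ is possible. Our first result is that every factor above $D$ suffices, for the exponential moments of bounded variables near the origin and for the leading term of Rosenthal's inequality. For Hölder exponents at most one and uniform loss on an interior cube, this yields the exact minimax constant under a moment bound of order $p>2$ that admits Gaussian errors. Our second construction shows that, under a variance bound alone, no estimator improves on $\chi$ by more than a factor of two. For sequences, $D=\chi=m$.

To our knowledge these results are new. The main device replaces the exponential function by the partition function of a lattice gas, whose interaction is a dual solution of the linear program. Polynomial substitutes for the exponential go back to Schmidt et al. (1995), and Scott and Sokal (2005) connected lattice gases with dependency graphs. The statistical arguments use Korostelev's kernel and bump functions, and the estimator of Catoni (2012).

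We write $\widehat f(\omega)=\sum_jf(j)e^{\mathrm ij\cdot\omega}$ for $\omega\in[-\pi,\pi]^q$, and integrate in $\omega$ against normalized Lebesgue measure. Also, $\tau_b(x)=\max(-b,\min(x,b))$, and $\gamma_p$ is the $p$th absolute moment of the standard normal law. Section 2 contains the lemmas, Section 3 the main results, and Section 4 their proofs.

## 2. Some lemmas

The first lemma collects known facts.

LEMMA 2.1. *Let $\{X_i,i\in V\}$ be a finite $m$-END family with constant $M$.*

(i) *If $I\subset V$ is $m$-separated and the functions $f_i\geqslant0$ are all nondecreasing or all nonincreasing, then $E\prod_{i\in I}f_i(X_i)\leqslant M\prod_{i\in I}Ef_i(X_i)$.*

(ii) *If the $X_i$ are centered and $p\geqslant2$, then, with $C=C(p,q,m,M)$,*
$$E\Big|\sum X_i\Big|^p\leqslant C\Big\{\sum E|X_i|^p+\Big(\sum EX_i^2\Big)^{p/2}\Big\}.$$

*Proof.* Write $f_i(x)=\int_0^\infty\mathbf 1\{f_i(x)>t\}\,dt$. The level sets are half-lines with a common direction, and Definition 1.1 extends by limits to both open and closed half-lines. Integration gives (i). For END families, (ii) is the inequality of Shen (2011), with a constant depending on $p$ and $M$. Apply it to the $m^q$ cosets of $m\mathbb Z^q$ and use Minkowski's inequality. □

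By (i), the $m$-END property and its constant are preserved by coordinatewise maps that are all monotone in the same direction. Also, a union of independent $m$-END families with constant 1, on disjoint index sets, is $m$-END with constant 1.

The next lemma is Janson's covering argument.

LEMMA 2.2. *Let $\{X_i,i\in V\}$ be as above and $v>\chi$. If the real functions $f_i$ are all monotone in the same direction and $Ee^{f_i(X_i)}<\infty$, then*
$$E\exp\Big(\frac1v\sum f_i(X_i)\Big)\leqslant M\prod\big(Ee^{f_i(X_i)}\big)^{1/v}.$$

*Proof.* Choose $\ell$ with $\alpha_\ell/(\ell+m)^q>1/v$. Repeat an optimal subset of $\{1,\dots,\ell\}^q$ with period $\ell+m$, shift it uniformly at random, and thin it independently. This produces a random $m$-separated set $I$ containing each site with probability $1/v$. Put $u_i=f_i(X_i)-\log Ee^{f_i(X_i)}$. Jensen's inequality gives $\exp(v^{-1}\sum u_i)\leqslant E_I\prod_{i\in I\cap V}e^{u_i}$. Now apply Lemma 2.1(i). □

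LEMMA 2.3. *Let $c$ be admissible, and let $\{Z_i\}$ be the centered Gaussian field with covariance $c(i-j)$. It is $m$-END with constant 1, and*
$$|V|^{-1}\operatorname{Var}\sum_{i\in V}Z_i\to\widehat c(0)\tag{2.1}$$
*along any sequence of finite sets with $|V\cap(V+j)|/|V|\to1$ for every $j$. Moreover $1\leqslant D\leqslant\chi$, and $D_1(m)=\chi_1(m)=m$.*

*Proof.* By the inequality of Slepian (1962), the orthant probabilities of a Gaussian vector with nonpositive correlations are at most those of its independent version. This proves the first claim. The variance in (2.1) equals $\sum_jc(j)|V\cap(V+j)|$, which proves the second.

Lemma 2.2 with $f_i(x)=vx$ gives $\operatorname{Var}\sum_VZ_i\leqslant v|V|$ for all $v>\chi$. Hence $D\leqslant\chi$. The function $\mathbf 1_{\{0\}}$ is admissible, so $D\geqslant1$. For $q=1$ we have $\chi=m$, and $(1-|j|/m)^+$ is admissible with sum $m$. □

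We need a dual solution of finite range. The function $1-\varphi$ below is a lattice analogue of the pair correlation functions of Torquato and Stillinger (2006). Finite-range approximation in $\mathbb R^q$ is treated by Vanoni et al. (2026).

LEMMA 2.4. *For every $\Lambda>D$ there is an even, finitely supported $\varphi:\mathbb Z^q\to(-\infty,1]$ such that $\varphi(j)=1$ for $\|j\|<m$ and $\widehat\varphi\leqslant\Lambda$.*

*Proof.* Put $\eta=(\Lambda-D)/2$. Take the positive definite function $F(j)=\prod_{s=1}^q(1-|j_s|/\ell)^+$, with $\ell$ so large that $\sum_{\|j\|<m}(1-F(j))\leqslant\eta$. Let $H=\{j:F(j)>0,\ \|j\|\geqslant m\}$.

For a probability measure $\nu$ on the torus, put $c_\nu(j)=\int\cos(j\cdot\omega)\,d\nu$. If $c_\nu\leqslant0$ on $H$, then $Fc_\nu$ is admissible, so $\int\widehat F\,d\nu\leqslant D$. Therefore
$$\sup_\nu\ \inf_{y\in[0,\infty)^H}\Big\{\int\widehat F\,d\nu-\sum_{j\in H}y(j)c_\nu(j)\Big\}\leqslant D.$$
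The expression is continuous and affine in each argument, and the measures form a compact convex set. By the minimax theorem, some $y\geqslant0$ makes it at most $D+\eta$ for every $\nu$. We may take $y$ even and extend it by zero. Point masses then give $\widehat F-\widehat y\leqslant D+\eta$. Define $\varphi=1$ on $\{\|j\|<m\}$ and $\varphi=F-y$ elsewhere. Then $\widehat\varphi\leqslant D+2\eta$. □

Given such a $\varphi$ and a finite $V\subset\mathbb Z^q$, define
$$\Xi_V(z)=\sum_{I\subset V}w(I)\prod_{i\in I}z_i,\qquad w(I)=\prod_{\{i,j\}\subset I,\ i\ne j}\big(1-\varphi(i-j)\big).\tag{2.2}$$
The coefficients $w(I)$ are nonnegative, and they vanish unless $I$ is $m$-separated.

LEMMA 2.5. *There are $\rho,C_0>0$, depending only on $\varphi$, such that for every finite $V$, all $z\in[0,\rho/2]^V$ and all $y\in\mathbb R^V$,*
$$|\partial_i\log\Xi_V(z)-1|\leqslant C_0\|z\|_\infty,$$
$$\sum_{i,j}y_iy_j\,\partial_i\partial_j\log\Xi_V(z)\geqslant-(\Lambda+C_0\|z\|_\infty)\sum_iy_i^2.$$

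*Proof.* We first find a zero-free region by the induction of Dobrushin (1996). Join distinct sites $i,j$ when $\varphi(i-j)\neq0$. Put
$$d=|\operatorname{supp}\varphi|,\qquad R=\max(1-\varphi)\geqslant1,\qquad \rho=\frac1{3d^2(2R)^d}.$$
The weight $w$ factorizes over connected components. A connected set $J$ has $w(J)\leqslant R^{d|J|}$, and its closed neighborhood $\bar J$ has at most $d|J|$ sites. Walking around a spanning tree shows that at most $d^{2s}$ connected sets of size $s$ contain a given site. For $i\in V$,
$$\Xi_V=\Xi_{V\setminus\{i\}}+z_i\partial_i\Xi_V,\qquad\partial_i\Xi_V=\sum_{\substack{i\in J\subset V\\J\text{ connected}}}w(J)\,\Xi_{V\setminus\bar J}\prod_{j\in J\setminus\{i\}}z_j.$$

Let $z$ be complex with $\|z\|_\infty\leqslant\rho$. We claim that $|\Xi_V|\geqslant\frac12|\Xi_{V\setminus\{i\}}|>0$ for every $i\in V$, where $\Xi_\emptyset=1$. If this holds for all smaller sets, then $|\Xi_{V\setminus\bar J}|\leqslant2^{d|J|}|\Xi_{V\setminus\{i\}}|$. Thus
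$$\rho|\partial_i\Xi_V|\leqslant|\Xi_{V\setminus\{i\}}|\sum_{s\geqslant1}\big(d^2(2R)^d\rho\big)^s=\tfrac12|\Xi_{V\setminus\{i\}}|.$$
This proves the claim. It also shows that $G_i=\partial_i\Xi_V/\Xi_V$ is holomorphic and bounded by $1/\rho$ on the polydisc.

For $\|z\|_\infty\leqslant\rho/2$ and $\|u\|_\infty\leqslant1$, Cauchy's estimate in the direction $u$ gives $|\sum_ju_j\partial_jG_i(z)|\leqslant2/\rho^2$. Apply the Schwarz lemma on the complex line through $0$ and $z$, and take the supremum over $u$. We obtain
$$|G_i(z)-G_i(0)|\leqslant\frac{2\|z\|_\infty}{\rho^2},\qquad\sum_j|\partial_jG_i(z)-\partial_jG_i(0)|\leqslant\frac{8\|z\|_\infty}{\rho^3}.$$
By (2.2), $G_i(0)=1$ and $\partial_jG_i(0)=-\varphi(i-j)$, including when $j=i$. Parseval's identity gives $\sum\varphi(i-j)y_iy_j\leqslant\Lambda\sum y_i^2$. The spectral norm of a real symmetric matrix is at most its largest absolute row sum, so the lemma holds with $C_0=8/\rho^3$. □

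The last lemma constructs rare jumps that are all absent with unusually high probability.

LEMMA 2.6. *Let $1\leqslant\nu<k$ and $1\leqslant\alpha\leqslant k$ be integers. Put $a=\nu/k$ and $\eta=(1-a)^\alpha/(4\nu)$. Let $\xi\in\{0,1\}^k$ be zero with probability $\eta$, and otherwise the indicator of a uniformly chosen $\nu$-element set. Then every subfamily of at most $\alpha$ coordinates is END with constant 1.*

*Proof.* Each coordinate has mean $\bar a=(1-\eta)a$. It suffices to consider the events that $s$ given coordinates are all one or all zero, for $2\leqslant s\leqslant\alpha$.

The first event is impossible if $s>\nu$. Otherwise its probability is
$$(1-\eta)a^s\prod_{j=1}^{s-1}\frac{1-j/\nu}{1-j/k}\leqslant\bar a^s,$$
since each factor in the product is at most $1-(1-a)/\nu\leqslant1-\eta$.

For the second event, note that $(1-\nu/(k-j))^+\leqslant(1-a)e^{-aj/k}$ for $0\leqslant j<k$. Its probability is therefore at most
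$$\eta+(1-\eta)(1-a)^se^{-y},\qquad y=\frac{as(s-1)}{2k}.\tag{2.3}$$
Let $U$ equal $0$ with probability $\eta$ and $a$ otherwise, and put
$$G=E(1-U)^s-(1-EU)^s=\eta+(1-\eta)(1-a)^s-(1-\bar a)^s.$$
We have $G\leqslant\eta$ because $\bar a\leqslant a$. Taylor's formula gives $G\leqslant\frac12s(s-1)\operatorname{Var}U\leqslant\eta\nu y$. Hence
$$G\leqslant\tfrac14(1-a)^\alpha\min(y,1)\leqslant(1-\eta)(1-a)^s(1-e^{-y}).$$
This says that (2.3) is at most $(1-\bar a)^s$. □

## 3. Main results

We start with the inequalities. They require no stationarity or mixing.

THEOREM 3.1. *Let $\{X_i,i\in V\}$, $V\subset\mathbb Z^q$, be a finite centered $m$-END family with constant $M$. Put $S=\sum X_i$ and $B^2=\sum EX_i^2$, and let $v>D$.*

(i) *There is $\delta=\delta(q,m,v)>0$ such that, if all $|X_i|\leqslant b$,*
$$Ee^{tS}\leqslant M\exp(vt^2B^2/2),\qquad|t|\leqslant\delta/b.\tag{3.1}$$
*For $v<D$ no such $\delta$ exists, whatever the value of $M$.*

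(ii) *For $p>2$ there is $C=C(p,q,m,M,v)$ such that*
$$E|S|^p\leqslant2M\,\Gamma(1+p/2)(2v)^{p/2}B^p+C\sum E|X_i|^p.\tag{3.2}$$
*In any inequality of this form valid for all such families, the coefficient of $B^p$ is at least $\gamma_pD^{p/2}$.*

For model (1.1), fix $0<\beta\leqslant1$, $L,\sigma,r>0$, $M\geqslant1$ and a nondegenerate closed cube $A\subset(0,1)^q$. We use the following hypotheses.

$(H_1)$ $|g(x)|\leqslant L$ and $|g(x)-g(y)|\leqslant L\|x-y\|^\beta$ on $[0,1]^q$.

$(H_2)$ The errors are centered and $m$-END with constant $M$, and $E\varepsilon_i^2\leqslant\sigma^2$.

$(H_3)$ $E|\varepsilon_i|^p\leqslant\mu$, where $p>2$ and $\mu\geqslant\gamma_p\sigma^p$ are fixed.

Define
$$R_n(p)=\inf_T\ \sup_{g,\varepsilon}\Big(E\sup_{x\in A}|T(x)-g(x)|^r\Big)^{1/r}.$$
The infimum is over all estimators. The supremum is over all functions and error laws satisfying $(H_1)$–$(H_3)$. Let $R_n(2)$ be the same quantity with $(H_3)$ omitted. With $K(u)=(1-\|u\|^\beta)^+$, put
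$$h_n(v)=\left(\frac{2q\,v\sigma^2\log n}{(2\beta+q)L^2\,n\int_{\mathbb R^q}K^2}\right)^{1/(2\beta+q)},\qquad\psi_n(v)=Lh_n(v)^\beta.$$
Here $\psi_n(1)$ is the Korostelev risk for independent Gaussian errors. Since $\psi_{vn}(v)\sim\psi_n(1)$, the number $v$ is the factor in sample size lost through dependence. In the next two theorems, all parameters other than $n$ are fixed.

THEOREM 3.2. *Under $(H_1)$–$(H_3)$,*
$$\lim_{n\to\infty}\frac{R_n(p)}{\psi_n(D)}=1.$$
*In particular, the asymptotic constant does not depend on $M$, $p$, $\mu$ or $r$.*

THEOREM 3.3. *Under $(H_1)$ and $(H_2)$ alone,*
$$\liminf_{n\to\infty}\frac{R_n(2)}{\psi_n(\max\{D,\chi/2\})}\geqslant1,\qquad\limsup_{n\to\infty}\frac{R_n(2)}{\psi_n(\chi)}\leqslant1.$$

We do not determine the exact constant in Theorem 3.3 when $D<\chi$.

To evaluate the two factors, let $\kappa_q$ be the volume of a ball of diameter one, and $\Delta_q$ the sphere packing density of $\mathbb R^q$. The Cohn–Elkies upper bound for $\Delta_q$ is
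$$\mathrm{LP}_q=\kappa_q\inf\frac{f(0)}{\int f}.$$
The infimum is over real, continuous, integrable, positive definite $f$ with $\int f>0$ and $f(x)\leqslant0$ for $\|x\|\geqslant1$. The following is a routine discretization; compare Li (2022).

PROPOSITION 3.1. *For fixed $q$, as $m\to\infty$,*
$$D_q(m)\sim\frac{\kappa_qm^q}{\mathrm{LP}_q},\qquad\chi_q(m)\sim\frac{\kappa_qm^q}{\Delta_q}.$$

REMARK 3.1. Thus the factor obtained by splitting is asymptotically optimal in (3.1), as $m\to\infty$, exactly in the dimensions where the Cohn–Elkies bound is sharp. These include $q=1$, $q=8$ (Viazovska, 2017) and $q=24$ (Cohn et al., 2017), and also $q=2$ according to a preprint of OpenAI (2026). They exclude $q=3,4,5$ (Li, 2022).

A recent preprint of Zubrilina (2026) improves exponentially on the Cohn–Elkies bound in high dimensions. Granting that result, for large $q$ and then large $m$, dropping $(H_3)$ costs a factor in sample size that is exponential in $q$. None of our proofs uses the results quoted in this remark.

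REMARK 3.2. Negative dependence at long range can be much worse than independence at long range. Siegel (1935) proved that a continuous positive definite $f$ supported in $\{\|x\|\leqslant R\}$ satisfies $\int f\leqslant\kappa_qR^qf(0)$. By the interpolation (4.7) below, a stationary unit-variance field that is uncorrelated at distances at least $m$ has long-run variance at most $\kappa_q(m+\sqrt q)^q$. As $m\to\infty$, $D$ exceeds this by the factor $1/\mathrm{LP}_q$, which is at least $2^{(0.599+o(1))q}$ by Cohn and Zhao (2014).

We finish with two applications. The first concerns sequences of errors, as in Xu et al. (2018). The second concerns the nearest neighbor estimator.

COROLLARY 3.1. *Replace the dependence condition in $(H_2)$ by the requirement that the errors, listed lexicographically, form an $m$-END sequence with constant $M$. Then $R_n(2)\sim R_n(p)\sim\psi_n(m)$ in every dimension.*

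COROLLARY 3.2. *Fix $x\in A$. Let $g_n(x)$ average the observations at the $k_n$ design points nearest to $x$, where $k_n\to\infty$ and $k_n=o(n)$. With the supremum taken under $(H_2)$ and $(H_3)$, every limit point of*
$$\Big(\frac{k_n}{\sigma^2D}\Big)^{p/2}\sup_\varepsilon E|g_n(x)-Eg_n(x)|^p$$
*lies in $[\gamma_p,\ 2^{1+p/2}M\Gamma(1+p/2)]$. This interval is independent of $m$ and $q$.*

## 4. Proofs of the main results

*Proof of Theorem 3.1.* (i) Replacing $X_i$ by $tX_i$, we may assume that $t=1$ and $|X_i|\leqslant\delta$. Choose $D<\Lambda<u<v$, take $\varphi$ from Lemma 2.4, and write $\Xi=\Xi_V$. Let $\delta$ satisfy $u\delta\leqslant1$, $16\delta\leqslant\rho$ and $8C_0\delta\leqslant1$. Put $s_i=(EX_i^2)^{1/2}$ and $a=(4\delta,\dots,4\delta)$, and define
$$U_i=X_i+\frac u2(X_i^2-s_i^2),\qquad z_i=4\delta+\frac{U_i}{\partial_i\log\Xi(a)}.$$
The denominator is at least $1-4C_0\delta\geqslant1/2$, and $|U_i|\leqslant2\delta$. Hence $0\leqslant z_i\leqslant8\delta$. Moreover $Ez_i=4\delta$, and $z_i$ is a nondecreasing function of $X_i\in[-\delta,\delta]$. Applying Lemma 2.1(i) to each term of (2.2) gives
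$$E\,\Xi(z)\leqslant M\,\Xi(a).\tag{4.1}$$

By Taylor's formula and Lemma 2.5,
$$\log\frac{\Xi(z)}{\Xi(a)}\geqslant\sum U_i-\frac{\Lambda'}2\sum U_i^2,\qquad\Lambda'=\frac{\Lambda+8C_0\delta}{(1-4C_0\delta)^2}.$$
With $\eta=u\delta/2$ we have $|U_i|\leqslant(1+\eta)|X_i|+\eta s_i$. The Cauchy–Schwarz inequality gives
$$U_i^2\leqslant(1+2\eta)\big((1+\eta)X_i^2+\eta s_i^2\big).$$
Decrease $\delta$ until $\Lambda'(1+2\eta)(1+\eta)\leqslant u$ and $\Lambda'(1+2\eta)\eta\leqslant v-u$. Then
$$\log\frac{\Xi(z)}{\Xi(a)}\geqslant S+\frac u2\sum X_i^2-\frac u2B^2-\frac u2\sum X_i^2-\frac{v-u}2B^2=S-\frac v2B^2.$$
Together with (4.1), this proves (3.1).

Suppose now that (3.1) holds with some $v<D$. Choose an admissible $c$ with $\widehat c(0)>v$. By Lemma 2.3, for a large cube $V$ and then large $b$, the variables $X_i=\tau_b(Z_i)$ satisfy $ES^2>vB^2$. They are centered and $m$-END with constant 1. Apply (3.1) to $k$ independent copies on disjoint translates of $V$, take $k$th roots, and let $k\to\infty$. This gives $Ee^{tS}\leqslant e^{vt^2B^2/2}$ near $t=0$. Hence $ES^2\leqslant vB^2$, a contradiction.

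(ii) Normalize $B=1$, and put $\Theta=\sum E|X_i|^p$. Fix $u\in(D,v)$ and $\delta=\delta(q,m,u)$. Let $X_i'=\tau_b(X_i)-E\tau_b(X_i)$ and $X_i''=X_i-X_i'$, with sums $S'$ and $S''$. Both families are centered nondecreasing transforms of the $X_i$.

We have $|X_i'|\leqslant2b$ and $\sum E(X_i')^2\leqslant1$. Part (i), with $|t|=\min(x/u,\delta/(2b))$, gives
$$P(|S'|>x)\leqslant2M\big(e^{-x^2/(2u)}+e^{-\delta x/(4b)}\big).$$
Integrating,
$$E|S'|^p\leqslant2M\big\{\Gamma(1+p/2)(2u)^{p/2}+\Gamma(1+p)(4b/\delta)^p\big\}.$$
Fix $b$ so small that the right side is strictly below the coefficient of $B^p$ in (3.2).

Next, $\sum E|X_i''|^p\leqslant2^p\Theta$ and $\sum E(X_i'')^2\leqslant\min(1,b^{2-p}\Theta)$. Since $\min(1,y)^{p/2}\leqslant y$, Lemma 2.1(ii) gives $E|S''|^p\leqslant C\Theta$. Now (3.2) follows from $|S|^p\leqslant(1+\eta)|S'|^p+C_{p,\eta}|S''|^p$ with $\eta$ small.

For the Gaussian field of Lemma 2.3 on growing cubes, $\sum E|Z_i|^p=o(B^p)$ and $E|S|^p/B^p\to\gamma_p\widehat c(0)^{p/2}$. Taking the supremum over $c$ proves the last assertion. □

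*Proof of Theorems 3.2 and 3.3.* In each step we fix a number $w>0$ and write
$$h=h_n(w),\qquad\psi=\psi_n(w),\qquad\lambda_n=q\log(1/h).$$
For $x\in A$, put $K_i=K((x_{ni}-x)/h)$ and $S_2=\sum K_i^2$. Since $h\to0$ and $Nh\to\infty$, Riemann sums give, uniformly in $x\in A$,
$$S_2\sim nh^q\int K^2,\qquad\sum K_i=O(S_2),\qquad\frac{\psi^2S_2}{\sigma^2}=(2w+o(1))\lambda_n.\tag{4.2}$$

**Step 1. Upper bounds at a point.** Take $w>v>D$ for Theorem 3.2, and $w>v>\chi$ for Theorem 3.3. We construct $T(x)$ such that, for every fixed $s\geqslant1$,
$$P(|T(x)-g(x)|>s\psi)\leqslant2M\exp\Big\{-\Big((2s-1)\frac wv-o(1)\Big)\lambda_n\Big\},\tag{4.3}$$
uniformly in $x$, $g$ and the error law. We bound the upper deviation, as the lower one is symmetric.

Put $d_i=g(x_{ni})-g(x)-s\psi$. If $K_i>0$, then $(H_1)$ gives
$$d_i\leqslant\psi(1-K_i)-s\psi\leqslant-s\psi K_i,\qquad|d_i|\leqslant(s+1)\psi.\tag{4.4}$$

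Under $(H_3)$, let $b=1/(\psi\log n)$ and use the weighted estimator
$$T(x)=\frac{\sum K_i\tau_b(Y_i)}{\sum K_i}.$$
Because $p>2$, we have $|E\tau_b(Y_i)-g(x_{ni})|\leqslant b^{1-p}E|Y_i|^p=o(\psi)$. The variables $X_i=K_i(\tau_b(Y_i)-E\tau_b(Y_i))$ are $m$-END with constant $M$. They are bounded by $2b$, and $\sum EX_i^2\leqslant\sigma^2S_2$.

By (4.2) and (4.4), the event $T(x)>g(x)+s\psi$ implies $\sum X_i\geqslant(s-o(1))\psi S_2$. We may apply (3.1) with $t=\psi/(v\sigma^2)$, since $bt\to0$. The probability of the event is then at most
$$M\exp\Big\{-\Big(s-\frac12-o(1)\Big)\frac{\psi^2S_2}{v\sigma^2}\Big\}.\tag{4.5}$$
By (4.2), this yields (4.3).

Without $(H_3)$, use Catoni's function $\phi(y)=\operatorname{sgn}(y)\log(1+|y|+y^2/2)$. It is an odd increasing bijection of $\mathbb R$, and $e^{\phi(y)}\leqslant1+y+y^2/2$. Let $T(x)$ be the unique root of
$$\sum_i\phi\big(\psi\sigma^{-2}K_i(Y_i-T(x))\big)=0.$$
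If $T(x)>g(x)+s\psi$, then $\sum\phi(\psi\sigma^{-2}K_i(\varepsilon_i+d_i))>0$. By Markov's inequality and Lemma 2.2, this has probability at most
$$M\exp\Big\{\frac1v\sum_i\Big(\frac{\psi K_id_i}{\sigma^2}+\frac{\psi^2K_i^2(\sigma^2+d_i^2)}{2\sigma^4}\Big)\Big\}.$$
By (4.4), this is again bounded by (4.5).

**Step 2. Uniform upper bounds.** Divide $A$ into $O((h^{-1}\log n)^q)$ cubes of side at most $h/\log n$. On each cube, estimate $g$ by $\tau_L(T(x))$, where $x$ is its center. The oscillation of $g$ on a cube is $o(\psi)$. By (4.3), the uniform error is at most $(s+o(1))\psi$ outside an event of probability at most
$$\exp\big\{-\big((2s-1)w/v-1-o(1)\big)\lambda_n\big\}.$$
This tends to zero for $s=1$, and it is $o(\psi^r)$ for a sufficiently large fixed $s=s_0$. The error never exceeds $2L$. Its $r$th moment is therefore at most
$$(1+o(1))\psi^r+o(1)(s_0+1)^r\psi^r+(2L)^ro(\psi^r)=(1+o(1))\psi^r.$$
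Letting $w\downarrow D$, respectively $w\downarrow\chi$, proves both upper bounds.

**Step 3. Reduction of the lower bounds.** Choose design points $x^1,\dots,x^J\in A$ whose mutual distances in the maximum norm are at least $(3+2^{1/\beta})h$, with $J$ of order $h^{-q}=e^{\lambda_n}$. For $\theta\in\{-1,1\}^J$, put
$$g_\theta(x)=\psi\sum_{j=1}^J\theta_jK\big((x-x^j)/h\big).$$
Each bump has Hölder constant $L$, and distinct supports are at least $2^{1/\beta}h$ apart. Thus $g_\theta$ satisfies $(H_1)$ for large $n$.

Fix an integer $k\geqslant1$. Put $\ell=\lceil Nh/k\rceil$ and $Q=\{-k\ell,\dots,k\ell-1\}^q$. For large $n$, the cubes $Nx^j+Q$ are disjoint subsets of the grid, and each contains all sites at which its bump is nonzero. From now on, write $K_i=K(i/(Nh))$.

We make the errors independent between these cubes and zero outside them. The observations in the $j$th cube will have law $P_+$ or $P_-$, according to $\theta_j$. Put $\Omega_n=\int\min(dP_+,dP_-)$. Under the uniform prior, the probability of recovering all of $\theta$ is at most
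$$\Big(\frac12\int\max(dP_+,dP_-)\Big)^J=(1-\Omega_n/2)^J.$$
If an estimator has uniform error less than $\psi$, its signs at the points $x^j$ recover $\theta$. Consequently,
$$J\Omega_n\to\infty\quad\Longrightarrow\quad\text{the minimax risk is at least }(1-o(1))\psi_n(w).\tag{4.6}$$

**Step 4. The lower bound with $D$.** Let $w<D$, and choose an admissible $c$ with $\widehat c(0)>w$. Mixing $c$ with a small multiple of $\mathbf 1_{\{0\}}$, we may assume that $\min\widehat c>0$. In each cube, take centered Gaussian errors with covariance $\Sigma=(\sigma^2c(i-j))_{i,j\in Q}$. They satisfy $(H_2)$ and $(H_3)$.

Put $a_i=\psi K_i$, so that $P_\pm=N(\pm a,\Sigma)$. Then $\Omega_n=2\Phi(-d)$, where $\Phi$ is the normal distribution function and $d^2=a^{\mathsf T}\Sigma^{-1}a$. By Parseval's identity,
$$d^2=\sup_{y\in\mathbb R^Q}\big(2y^{\mathsf T}a-y^{\mathsf T}\Sigma y\big)\leqslant\int\frac{|\widehat a|^2}{\sigma^2\widehat c}.$$
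For each coordinate vector $e$,
$$\int|1-e^{\mathrm i\omega\cdot e}|^2|\widehat a|^2=\sum_i(a_{i+e}-a_i)^2=O\big(\psi^2(Nh)^{q-2\beta}\big)=o(\psi^2S_2).$$
Hence the probability densities $|\widehat a|^2/(\psi^2S_2)$ concentrate at $\omega=0$. By (4.2),
$$d^2/2\leqslant\big(w/\widehat c(0)+o(1)\big)\lambda_n.$$
Since $-\log\Phi(-d)\leqslant d^2/2+O(\log(2+d))$, we obtain $J\Omega_n\to\infty$. Apply (4.6) and let $w\uparrow D$. This completes Theorem 3.2 and gives the lower bound with $D$ in Theorem 3.3.

**Step 5. The lower bound with $\chi/2$.** Let $w<\chi/2$, and choose $\eta>0$ with $2w(1+\eta)<\chi$. Divide $Q$ into $(2k)^q$ cubes $C$ of side $\ell$, and put $K_C=\max_{i\in C}K_i$. The oscillation of $K_i$ on each $C$ is at most $(\sqrt q/k)^\beta$. We can therefore fix $k$ so large that, for all large $n$,
$$\sum_C\ell^qK_C^2\leqslant(1+\eta)S_2.$$

Put $\nu_C=\lceil\ell^q\psi^2K_C^2/\sigma^2\rceil+1$. By (4.2), $\nu_C=O(\log n)=o(\ell^q)$. Independently on each $C$, take the vector $\xi$ of Lemma 2.6 with $\ell^q$ coordinates, $\nu=\nu_C$ and $\alpha=\alpha_\ell$. An $m$-separated subset of $C$ has at most $\alpha_\ell$ sites, so this vector is $m$-END with constant 1. Its coordinates have a common mean $\pi_C$, and
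$$\pi_C\geqslant(\nu_C-1/4)/\ell^q>\psi^2K_C^2/\sigma^2.$$

In a copy of $Q$ carrying the sign $\theta_j$, define
$$\varepsilon_i=\theta_j\psi K_i\Big(\frac{\xi_i}{\pi_C}-1\Big),\qquad i\in C.$$
These errors are centered, with variance at most $\psi^2K_i^2/\pi_C\leqslant\sigma^2$. Within this copy of $Q$, all the maps $\xi_i\mapsto\varepsilon_i$ are monotone in the same direction. Thus $(H_2)$ holds.

The observations are $Y_i=\theta_j\psi K_i\xi_i/\pi_C$. When $\xi$ vanishes on $Q$, they are all zero under either sign. Hence
$$\Omega_n\geqslant\prod_C\frac{(1-\nu_C/\ell^q)^{\alpha_\ell}}{4\nu_C}.$$
The number of factors is fixed, and $\alpha_\ell/\ell^q\to1/\chi$. Therefore
$$-\log\Omega_n\leqslant\frac{1+o(1)}\chi\sum_C\nu_C+O(\log\log n)\leqslant\Big(\frac{2w(1+\eta)}\chi+o(1)\Big)\lambda_n.$$
Again $J\Omega_n\to\infty$. Apply (4.6) and let $w\uparrow\chi/2$. □

*Proof of Proposition 3.1.* For admissible $c$, define
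$$f(x)=\sum_jc(j)\prod_{s=1}^q(1-|x_s-j_s|)^+.\tag{4.7}$$
This function is continuous, compactly supported and positive definite. It has $f(0)=1$ and $\int f=\widehat c(0)$, and it is nonpositive for $\|x\|\geqslant m+\sqrt q$. Rescaling gives $D\leqslant\kappa_q(m+\sqrt q)^q/\mathrm{LP}_q$.

Conversely, let $f$ be feasible for $\mathrm{LP}_q$. Multiplication by $\prod_s(1-|x_s|/R)^+$, with $R$ large, preserves feasibility and changes $\int f$ arbitrarily little. So we may assume that $f$ has compact support. Then $c(j)=f(j/m)/f(0)$ is admissible, and $m^{-q}\sum_jc(j)\to\int f/f(0)$. This proves the first relation.

Balls of diameter $m$ centered on an $m$-separated set form a packing, so $\kappa_qm^q/\chi\leqslant\Delta_q$. In the other direction, take a packing by balls of diameter $m+\sqrt q$ and round its centers to nearest lattice points. The result is $m$-separated, so $1/\chi\geqslant\Delta_q/(\kappa_q(m+\sqrt q)^q)$. □

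*Proof of Corollary 3.1.* The upper bound of Theorem 3.3 uses the dependence condition only through Lemma 2.2. For a sequence, that lemma holds with every $v>\chi_1(m)=m$. For the lower bound, take $w<m$ and use Step 4 with
$$c(j)=(1-|j_q|/m)^+\,\mathbf 1\{j_1=\dots=j_{q-1}=0\}.$$
Here $\widehat c(0)=m$. The resulting Gaussian errors are uncorrelated whenever their lexicographic positions differ by at least $m$, so they form an $m$-END sequence with constant 1. □

*Proof of Corollary 3.2.* Let $V$ index the nearest neighbors. Apply (3.2) to $X_i=\varepsilon_i/k_n$, $i\in V$. We have $B^2\leqslant\sigma^2/k_n$ and $\sum E|X_i|^p\leqslant\mu k_n^{1-p}=o(k_n^{-p/2})$. Letting $v\downarrow D$ gives the upper bound.

For large $n$, $V$ consists of the lattice points inside a ball of radius tending to infinity, together with some points on its boundary. Thus (2.1) applies. Taking $\varepsilon_i=\sigma Z_i$, and then the supremum over admissible $c$, gives the lower bound. □
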